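\documentclass{article}
\usepackage{amsthm,amssymb,mathtools,booktabs,natbib,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Prbb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Iso}{Iso}
\newcommand{\1}{\mathbf{1}}
\newcommand{\locus}{\textsc{Locus}}

\title{The Square Law: One Distribution-Free Reliability Score\\ for Every Loss Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss-scale reliability score attaches one number to each prediction, and each user accepts the prediction if that number is below their own loss tolerance. We determine how much such a score can accept when large losses must be rare among accepted predictions at every tolerance. If the best rule designed for one tolerance and one error level accepts a fraction $p$ of the inputs, an explicit randomized score accepts at least $p^2$. This holds for every distribution, at all tolerances and levels together, and implies that the score flags at most twice as often as necessary. The exponent $2$ cannot be lowered, and an integral test describes, up to constants, every guarantee that one score can offer. In contrast, the conditional loss quantile, like every other fixed functional of the conditional loss law, can accept almost nothing when $p$ is close to one. Finally, we give a distribution-free wrapper that is valid in finite samples for any predictive engine and attains the square law when the engine is consistent.
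\end{abstract}

\section{Introduction}\label{sec:intro}

One prediction often serves several users who disagree about what counts as a large error. An error of \$50{,}000 in a house price may be harmless to an analyst and unacceptable to a lender. It is therefore attractive to publish a single number with each prediction and let every user compare it with their own tolerance.

This is the interface of \locus{} \citep{barreto2026}. For a fixed predictor $g$ with realized loss $Z=L(g(X),Y)$, that method reports a calibrated estimate $U_\alpha(x)$ of the conditional $(1-\alpha)$-quantile of $Z$. A user with tolerance $\tau$ accepts when $U_\alpha(x)\le\tau$ and flags the input otherwise. The property that this user needs is
\begin{equation}\label{eq:valid}
\Prbb\bigl(Z>\tau\mid U_\alpha\le\tau\bigr)\le\alpha\qquad\text{for every }\tau .
\end{equation}
\citet{barreto2026} argue that \eqref{eq:valid} holds approximately, and they certify a tuned threshold at one fixed $\tau$. They do not study how much a score satisfying \eqref{eq:valid} can accept. The question matters in practice: on several of their datasets the default rule has median acceptance rate zero.

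The natural benchmark is an oracle that knows the distribution and serves only one user. Let $p^*(\alpha,\tau)$ be the largest acceptance rate of any rule under which $\{Z>\tau\}$ has probability at most $\alpha$ given acceptance. The oracle sorts the inputs by $\Prbb(Z>\tau\mid X=x)$, and this order changes with $\tau$. Where $g$ is biased but the noise is small, predictions are bad at small tolerances and good at large ones. Where the noise has heavy tails, they are mildly risky at all tolerances. The oracle's acceptance regions are thus not nested, whereas the regions $\{U_\alpha\le\tau\}$ must be. It is not clear that one score can retain any part of the oracle's acceptance rate at all tolerances.

\paragraph{Our approach: capping the excess risk.}
Inputs whose exceedance probability is below $\alpha$ create slack, which can be spent on inputs above $\alpha$. The oracle spends it on the cheapest inputs first. We instead offer every input the same allowance, and accept it with the probability that this allowance pays for. The resulting rules are nested in both $\tau$ and $\alpha$, so they define a score, and
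\begin{equation}\label{eq:square}
\Prbb(U_\alpha\le\tau)\;\ge\;p^*(\alpha,\tau)^2\qquad\text{for all }\alpha,\tau .
\end{equation}
We call \eqref{eq:square} the \emph{square law}.

\subsection{Novelty and Contributions}

To our knowledge, no positive worst-case acceptance guarantee relative to $p^*$ was previously known for a single score. We prove the following.

\begin{itemize}
\item \textbf{The square law.} For every distribution there are randomized scores, monotone in $\alpha$, that satisfy \eqref{eq:valid} and \eqref{eq:square}. The same construction handles every bounded nondecreasing cost of the loss (Theorem~\ref{thm:square}).

\item \textbf{Sharpness, and all other attainable guarantees.} Over nondecreasing costs, $p^2$ is the exact worst case at every $p$. The exponent $2$ is already optimal with one level and two tolerances (Theorem~\ref{thm:sharp}). Up to constants, a score can accept at least $\varphi(p^*)$ and flag at most $\psi(1-p^*)$ if and only if
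\[
r+\int_0^r\frac{\varphi(s)}{s^2}\,ds\;\lesssim\;\psi(r)\qquad\text{(Theorem~\ref{thm:test}).}
\]

\item \textbf{Pointwise uncertainty measures have no guarantee.} Any fixed functional of the true law of $Z\mid X=x$ can have acceptance rate near $0$ while $p^*$ is near $1$, even with the best threshold (Theorem~\ref{thm:pointwise}).

\item \textbf{A distribution-free construction.} We merge rules tuned at separate tolerances into one score. With high probability it satisfies \eqref{eq:valid} for all $\alpha$ and $\tau$, whatever the engine. It obeys the square law relative to the best candidate rule, up to a margin of order $\sqrt{\log N/N}$ (Theorem~\ref{thm:finite}). For a consistent engine it recovers \eqref{eq:square} in the limit (Theorem~\ref{thm:engine}).
\end{itemize}

\subsection{Relation to Other Work}

\textbf{Reject options and selective risk control.}
For one loss, thresholding the conditional risk is optimal \citep{chow1970,zaoui2020,franc2023}. Finite-sample guarantees for accepted predictions come from testing \citep{geifman2017,angelopoulos2025}, conformal selection \citep{jin2023,bai2026} and stability \citep{angelopoulos2026}. \citet{song2026} give bounds that hold at all cutoffs of a given score. In these works the error to be controlled is fixed in advance. Here the error event moves with the threshold.

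\vspace{2mm}\noindent
\textbf{Ranking and selection.}
Our oracle is the local false discovery rate rule of \citet{sun2007}. Inverting nested regions into a score is the idea behind $q$-values \citep{storey2003} and $r$-values \citep{henderson2016}. The latter are exactly optimal when the optimal regions do not cross, and \citet{gu2023} show by example that they can cross. These papers do not bound the cost of forcing nestedness. With $-Z$ read as an effect size, Theorems~\ref{thm:square}--\ref{thm:test} give such bounds for marginal false discovery rate control at all effect-size thresholds.

\vspace{2mm}\noindent
\textbf{Fair division and incremental optimization.}
Capping is the classical constrained equal awards, or water-filling, rule \citep{aumann1985}. It is known to be proportionally fair \citep{kelly1998,sinclair2020}, which is inequality \eqref{eq:pf} below, and \citet{bertsimas2011} use proportional fairness to bound efficiency losses. What we add is that this rule solves the nesting problem and is worst-case optimal among all nested rules. Nested approximate solutions are the subject of incremental optimization \citep{lin2010}. The budget argument behind Theorem~\ref{thm:test} follows the idea of one-way trading \citep{elyaniv2001}.

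\vspace{2mm}\noindent
\textbf{One predictor for many tasks.}
Omnipredictors \citep{gopalan2022,hu2023} support many objectives and constraints through task-specific post-processing. The resulting decisions need not be nested. Our merging step uses two standard tools, isotonic regression \citep{robertson1988} and the multiplicative update of \citet{cesabianchi2007}.

\section{Methodology}\label{sec:method}

Fix a regular conditional law $F(\cdot\mid x)$ of the real-valued loss $Z$ given $X=x$, and write $S(\tau\mid x)=1-F(\tau\mid x)$. A \emph{rule} is a measurable $h:\mathcal X\to[0,1]$ that accepts $x$ with probability $h(x)$. A \emph{criterion} is a nondecreasing function $\ell:\mathbb R\to[-1,1]$. The rule is \emph{valid} for $\ell$ if $\E[h(X)\ell(Z)]\le0$, and
\[
p^*(\ell):=\sup\{\E h(X):h\text{ is valid for }\ell\}.
\]
The main example is $\ell_{\alpha,\tau}(z)=\1\{z>\tau\}-\alpha$, with $\alpha\in(0,1)$ and $\tau\in\mathbb R$. Validity then means $\Prbb(Z>\tau\mid\text{accept})\le\alpha$, where $0/0=0$, and $p^*(\ell_{\alpha,\tau})=p^*(\alpha,\tau)$. Other criteria limit, for instance, the mean of a bounded loss among accepted inputs.

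A family $(h_\ell)$ is \emph{coherent} if $\ell'\le\ell$ implies $h_{\ell'}\ge h_\ell$. In words, a more lenient user accepts whatever a stricter one does. A \emph{score} is a measurable function $U(x,\xi)\in[-\infty,\infty]$, where $\xi\sim\mathrm{Unif}(0,1)$ is drawn independently, once per input. We write $U=U(X,\xi)$, and call the score \emph{valid at level $\alpha$} if it satisfies \eqref{eq:valid}. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Constructing a coherent score}\label{sec:cap}

We first suppose that the distribution is known.

\subsubsection*{Step 1: A common cap}
For a criterion $\ell$, define the excess risk and the cap by
\[
e_\ell(x):=\int\ell(z)\,F(dz\mid x),\qquad
\theta_\ell:=\sup\bigl\{\theta\ge0:\E\min\{e_\ell(X),\theta\}\le0\bigr\}\in[0,\infty].
\]
For $\ell_{\alpha,\tau}$ the excess risk is $S(\tau\mid x)-\alpha$.

\subsubsection*{Step 2: The capped rule}
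Set
\[
h_\ell(x):=\begin{cases}1,&e_\ell(x)\le\theta_\ell,\\ \theta_\ell/e_\ell(x),&e_\ell(x)>\theta_\ell.\end{cases}
\]

\subsubsection*{Step 3: Inversion}
Writing $h_{\alpha,\tau}$ for the capped rule of $\ell_{\alpha,\tau}$, report
\[
U_\alpha(x,\xi):=\inf\{\tau:h_{\alpha,\tau}(x)\ge\xi\}.
\]

\begin{theorem}[Square law]\label{thm:square}
For every law of $(X,Z)$, the capped rules are coherent. For every criterion $\ell$, the rule $h_\ell$ is valid and $\E h_\ell(X)\ge p^*(\ell)^2$. Consequently $U_\alpha$ is nonincreasing in $\alpha$, and for all $\alpha$ and $\tau$,
\[
\Prbb(Z>\tau\mid U_\alpha\le\tau)\le\alpha,\qquad \Prbb(U_\alpha\le\tau)\ge p^*(\alpha,\tau)^2 .
\]
\end{theorem}

\paragraph{Interpretation of $U_\alpha$.}
The score is the smallest tolerance at which the input is admitted to a group whose large-loss rate is at most $\alpha$. It never exceeds the conditional $(1-\alpha)$-quantile, so it accepts everything that the ideal quantile score accepts. Since $1-p^2\le2(1-p)$, it sends at most twice as many inputs to review as each user's own oracle.

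\subsection{Limits of a single score}\label{sec:limits}

The next theorem shows that the square is forced by coherence, even when the distribution is known.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\beta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For every $p\in(0,1)$ there are a law of $(X,Z)$ and finitely many criteria, all with $p^*(\ell)\ge p$, such that every coherent family of valid rules has acceptance rate at most $p^2+\beta$ for one of them.
\item For every $\alpha\in(0,1)$ and $s\in(0,1/2)$ there are a law and tolerances $\tau_1<\tau_2$, with $p^*(\alpha,\tau_1)\ge s$ and $p^*(\alpha,\tau_2)\ge1-s$, such that every score valid at level $\alpha$ satisfies
\begin{equation}\label{eq:two}
\Prbb(U>\tau_2)\ \ge\ s+\frac{1-2s}{s}\,\Prbb(U\le\tau_1)-\beta .
\end{equation}
Hence, at any fixed $\alpha$, the exponent $2$ in \eqref{eq:square} cannot be replaced by a smaller one.
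\end{enumerate}
\end{theorem}

Part (b) also identifies the leading constant. A score that flags at most twice as often as the oracle at $\tau_2$ accepts at most $s(s+\beta)/(1-2s)$ at $\tau_1$, and this is $(1+o(1))s^2$ when $\beta\ll s\to0$. These bounds also cover a fixed ranking whose threshold is tuned for each $\tau$. A threshold that is valid at one tolerance stays valid at larger ones, so the tuned regions can be taken to be nested.

One may prefer to favor strict users at the expense of lenient ones. The next theorem describes all such exchanges. Let $\varphi,\psi:[0,1]\to[0,1]$ be nondecreasing, and put $\psi(r)=1$ for $r>1$.

\begin{theorem}[Integral test]\label{thm:test}
Fix $\alpha\in(0,1)$ and write $p^*=p^*(\alpha,\tau)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that every law admits a valid score with $\Prbb(U\le\tau)\ge\varphi(p^*)$ and $\Prbb(U>\tau)\le\psi(1-p^*)$ for all $\tau$. Then, for all $r\in(0,1]$,
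\[
r\le\psi(r)\qquad\text{and}\qquad\int_0^{r/2}\frac{\varphi(s)}{s^2}\,ds\le4\psi(r).
\]
\item Suppose that $r\le\psi(r)$ and $\int_0^r\varphi(s)s^{-2}ds\le\psi(r)$ for all $r\in(0,1]$. Then every law admits a valid score such that, for all $\tau$,
\[
\Prbb(U\le\tau)\ge\tfrac12\varphi(p^*/4)\qquad\text{and}\qquad\Prbb(U>\tau)\le2\psi\bigl(4(1-p^*)\bigr).
\]
\end{enumerate}
\end{theorem}

For example, a flag rate of order $(1-p^*)^c$, with $0<c\le1$, permits an acceptance rate of order $(p^*)^{1+c}$ and no more. The square law is the case $c=1$. With no requirement on flags, order $p^*/\log^2(e/p^*)$ is attainable and order $p^*/\log(e/p^*)$ is not. In particular, no score always accepts a constant fraction of what the oracle accepts.

The cap $\theta_\ell$ depends on the whole population. Some dependence of this kind is necessary.

\begin{theorem}[Failure of pointwise scores]\label{thm:pointwise}
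Fix $\alpha,\beta\in(0,1)$. Let $T(F,\xi)$ be any real function of a distribution $F$ and of $\xi$, measurable in $\xi$. There are a law of $(X,Z)$ and a tolerance $\tau$ with $p^*(\alpha,\tau)\ge1-\beta$ such that every rule
\[
\text{``accept iff }\ T\bigl(F(\cdot\mid X),\xi\bigr)\le\lambda\text{''}
\]
that is valid for $\ell_{\alpha,\tau}$ has acceptance rate at most $\beta$.
\end{theorem}

The theorem covers quantiles, means, variances and entropies. It thus applies to the population versions of \locus{} and of its variant with tuned $\lambda$. The proof also allows ties to be broken at random.

\subsection{A distribution-free construction}\label{sec:finite}

Substituting a misspecified estimate of $F$ in Section~\ref{sec:cap} need not give valid rules. Tuning a rule separately for each $(\alpha,\tau)$ need not give nested ones. We therefore tune first and merge afterwards.

\subsubsection*{Step 1: Data split and candidates}
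Split an i.i.d.\ sample $D$ into $D_1,D_2,D_3$, with $|D_2|=|D_3|=N$. Use $D_1$ to build any functions $s_1,\dots,s_m:\mathcal X\to[-\infty,\infty]$, such as estimated loss quantiles, variances or outlier scores. Let $\mathcal H$ consist of all sets $\{x:s_j(x)\le\lambda\}$. For $\delta\in(0,1)$, put
\[
\eta:=\sqrt{\frac{\log\bigl(8m(N+1)^2/\delta\bigr)}{N}},\qquad\varepsilon:=23\eta .
\]

\subsubsection*{Step 2: One rule per grid point}
Let $P_N$ be the empirical law of $D_2$. Consider the pairs $t=(\alpha,\tau)$ in which $\alpha\in\{1/N,\dots,(N-1)/N\}$ and $\tau$ is a loss observed in $D_2$. Order them coordinatewise and write $\ell_t=\ell_{\alpha,\tau}$. Call $t$ \emph{active} if some $A\in\mathcal H$ has
\[
P_N(Z>\tau,\,X\in A)-\alpha P_N(X\in A)\le-16\eta .
\]
Among these sets choose $A_t$ with the largest empirical mass, and set $f_t=\1_{A_t}$ and $\rho_t=P_N(X\in A_t)-3\eta$. Let $\mathcal T$ be the set of active pairs.

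\subsubsection*{Step 3: Isotonic merging}
For a positive probability vector $\mu$ on $\mathcal T$, let $\Iso_\mu(v)$ minimize $\sum_t\mu_t(v_t-u_t)^2$ over nondecreasing vectors $u$. Given a second positive probability vector $\pi$ and $f\in[0,1]^{\mathcal T}$, define
\begin{equation}\label{eq:merge}
\theta:=\Iso_\mu(\pi/\mu),\qquad\nu:=\pi/\theta,\qquad M_{\mu,\pi}(f):=\Iso_\mu(\nu f/\mu),
\end{equation}
where products and ratios are coordinatewise.

Start with $w^1_t=v^1_t=1$. At the $i$th point $(X_i,Z_i)$ of $D_3$, take $\mu^i_t\propto w^i_t$ and $\pi^i_t\propto\rho_tv^i_t$. Define $a^i(x):=M_{\mu^i,\pi^i}\bigl((f_t(x))_t\bigr)$ and update
\begin{equation}\label{eq:update}
w^{i+1}_t=w^i_t\Bigl[1+\eta\bigl(a^i_t(X_i)\ell_t(Z_i)+10\eta\bigr)\Bigr],\qquad
v^{i+1}_t=v^i_t\Bigl[1+\eta\bigl(\rho_t-a^i_t(X_i)/\rho_t\bigr)\Bigr].
\end{equation}
The first weight grows when rule $t$ admits too many large losses. The second grows when it accepts too little. Output $\bar a_t:=N^{-1}\sum_{i=1}^Na^i_t$.

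\subsubsection*{Step 4: Inversion}
Round both coordinates of $(\alpha,\tau)$ down to the grid. Set $\widehat h_{\alpha,\tau}=\bar a_t$ if this gives an active pair $t$, and $\widehat h_{\alpha,\tau}=0$ otherwise. Report $\widehat U_\alpha(x,\xi):=\inf\{\tau:\widehat h_{\alpha,\tau}(x)\ge\xi\}$.

\medskip
We compare this score with the best candidate that is valid with margin $\varepsilon$:
\[
p_{\mathcal H}(\alpha,\tau):=\sup\bigl\{\Prbb(X\in A):A\in\mathcal H,\ \Prbb(Z>\tau,X\in A)-\alpha\Prbb(X\in A)\le-\varepsilon\bigr\},\qquad\sup\varnothing=0 .
\]

\begin{theorem}[Distribution-free square law]\label{thm:finite}
The score $\widehat U_\alpha$ is nonincreasing in $\alpha$. For every law of $(X,Z)$, with probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$ and $\tau\in\mathbb R$,
\[
\Prbb\bigl(Z>\tau\mid\widehat U_\alpha\le\tau,\,D\bigr)\le\alpha,\qquad
\Prbb\bigl(\widehat U_\alpha\le\tau\mid D\bigr)\ge\bigl(p_{\mathcal H}(\alpha,\tau)-\varepsilon\bigr)_+^2 .
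\]
\end{theorem}

Users may thus choose $\alpha$ and $\tau$ after seeing $D$. For fixed $\delta\le1/4$ and $m$ polynomial in $N$, the margin is optimal up to a factor of order $\sqrt{\log N}$. Indeed, when $X$ is constant the two conclusions distinguish $\Prbb(Z>\tau)=\alpha-\varepsilon$ from $\Prbb(Z>\tau)=\alpha+\varepsilon$. With $O(N)$ observations this requires $\varepsilon$ to be at least of order $N^{-1/2}$.

To compare with the unrestricted oracle, let $\widetilde F(\cdot\mid x)$ be any predictive CDF fitted on $D_1$, and let $\widetilde S=1-\widetilde F$. Append an independent $\zeta\sim\mathrm{Unif}(0,1)$ to each input, which leaves $p^*$ unchanged. As candidates, use the jittered quantiles
\begin{equation}\label{eq:cand}
s_j(x,\zeta):=\inf\bigl\{\lambda:\widetilde S(\lambda\mid x)+\zeta/\sqrt N\le j/N\bigr\},\qquad j=0,\dots,2N .
\end{equation}

\begin{theorem}[Comparison with the oracle]\label{thm:engine}
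Use the $m=2N+1$ candidates in \eqref{eq:cand}. Let
\[
d(\tau):=\E\bigl[|\widetilde F(\tau\mid X)-F(\tau\mid X)|\;\big|\;D_1\bigr],\qquad B(\alpha,\tau):=\E\bigl(\alpha-S(\tau\mid X)\bigr)_+ .
\]
On the event of Theorem~\ref{thm:finite}, for all $(\alpha,\tau)$ with $B(\alpha,\tau)>0$,
\[
\Prbb\bigl(\widehat U_\alpha\le\tau\mid D\bigr)\ge\Bigl(p^*(\alpha,\tau)-\frac{d(\tau)+3\varepsilon}{B(\alpha,\tau)}\Bigr)_+^2 .
\]
\end{theorem}

The condition $B>0$ says that some inputs have exceedance probability strictly below $\alpha$. Under the consistency assumption (A1) of \citet{barreto2026}, $d(\tau)\to0$ in probability, so the bound tends to $p^*(\alpha,\tau)^2$.

\section{Examples}

Take $\alpha=0.1$, two tolerances $\tau_1<\tau_2$, and three kinds of input. Their exceedance probabilities at $(\tau_1,\tau_2)$ are $(0,0)$ for \emph{accurate} inputs, $(0.125,0.125)$ for \emph{noisy} inputs, and $(1,0.11)$ for \emph{biased} inputs. Suppose that the noisy inputs have the largest $90\%$ loss quantile. Table~\ref{tab:ex} gives the acceptance rates in two populations.

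\begin{table}[h]
\centering\small
\caption{\textbf{Acceptance rates (\%) of valid rules.} The entries are population values computed from the definitions. The tuned quantile rule uses the best valid threshold, with random tie-breaking.}\label{tab:ex}
\begin{tabular}{ccrrrr}
\toprule
Shares (accurate, noisy, biased)&Tolerance&Quantile, $\lambda=\tau$&Quantile, tuned&Capped score&Oracle $p^*$\\
\midrule
$(0.2,\,0.7,\,0.1)$&$\tau_1$&20.0&22.2&90.3&90.3\\
&$\tau_2$&20.0&100.0&100.0&100.0\\
\addlinespace
$(0.1,\,0.4,\,0.5)$&$\tau_1$&10.0&11.1&28.4&50.0\\
&$\tau_2$&10.0&80.0&80.0&80.0\\
\bottomrule
\end{tabular}
\end{table}

In the first population, the quantile places the biased inputs ahead of the noisy ones. At $\tau_1$ they exhaust the slack before any noisy input is reached, and no choice of threshold repairs this. In the second population the oracle is not nested: it accepts all noisy inputs at $\tau_1$ but only half of them at $\tau_2$. No score can match it at both tolerances. The capped score accepts $28.4\%$ at $\tau_1$, close to the guaranteed $25\%$.

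\section{Final Remarks}

One number per prediction can serve all loss tolerances, and the worst-case price is that the acceptance rate is squared. To attain this, the number must depend on the deployment population as well as on the conditional loss law at the input.

The scores here are randomized, and they control the large-loss rate of the accepted group. They are not upper prediction bounds for individual losses. When such a bound is needed, the \locus{} quantile can be reported alongside. The constants in Theorem~\ref{thm:finite} are not optimized and call for large samples, and we have not evaluated the procedure on real data.

One constant remains open. If only the flag rate matters, at a single level $\alpha$, the best worst-case ratio to the oracle lies between $4/3$ and $2$. The lower bound is \eqref{eq:two} with $s=1/3$.

\appendix
\section{Proofs and Additional Theorems}\label{app:proofs}

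We omit the arguments $X$ and $Z$ inside expectations when no confusion can arise.

\subsection{The square law}

\begin{lemma}\label{lem:invert}
Fix $\alpha$. Let the rules $h_\tau$ be nondecreasing in $\tau$, with $h_\tau$ valid for $\ell_{\alpha,\tau}$. Then $U(x,\xi)=\inf\{\tau:h_\tau(x)\ge\xi\}$ is valid at level $\alpha$, and $\Prbb(U\le\tau)\ge\E h_\tau$.
\end{lemma}

\begin{proof}
Let $h_{\tau+}=\lim_{\sigma\downarrow\tau}h_\sigma\ge h_\tau$. Then $\{U\le\tau\}=\{\xi\le h_{\tau+}(X)\}$. As $\sigma\downarrow\tau$ we have $\ell_{\alpha,\sigma}\to\ell_{\alpha,\tau}$ pointwise. Dominated convergence gives $\E[h_{\tau+}\ell_{\alpha,\tau}]\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Write $e,\theta,h$ for $e_\ell,\theta_\ell,h_\ell$.

\smallskip\noindent\textbf{Step 1: Validity.}
We have $he=\min\{e,\theta\}$. The map $u\mapsto\E\min\{e,u\}$ is continuous, nondecreasing, and nonpositive at $0$. Hence $\E[he]\le0$, with equality when $\theta<\infty$.

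\smallskip\noindent\textbf{Step 2: Coherence.}
Let $\ell'\le\ell$, and mark its quantities with primes. Then $e'\le e$, and so $\theta'\ge\theta$. If $e'(x)\le\theta'$, then $h'(x)=1\ge h(x)$. Otherwise $e(x)\ge e'(x)>\theta'\ge\theta$, and $h(x)=\theta/e(x)\le\theta'/e'(x)=h'(x)$.

\smallskip\noindent\textbf{Step 3: Acceptance rate.}
Let $f$ be any rule valid for $\ell$. If $\theta=\infty$, then $h\equiv1$. If $\theta=0$, Step~1 gives $e\ge0$ almost surely, so $f\le\1\{e\le0\}=h$ almost surely. In both cases $\E h\ge\E f$.

Now let $0<\theta<\infty$, so that $h>0$. Pointwise,
\[
\frac fh\le1+\frac{(f-h)e}{\theta}.
\]
Where $e>\theta$ this is an equality. Where $e\le\theta$ it reads $(1-f)e/\theta\le1-f$, which is true. Since $\E[fe]\le0=\E[he]$, we obtain
\begin{equation}\label{eq:pf}
\E[f/h]\le1 .
\end{equation}
By the Cauchy--Schwarz inequality and $f^2\le f$,
\[
(\E f)^2\le\E[h]\,\E[f^2/h]\le\E h .
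\]
Take the supremum over $f$. The statements about $U_\alpha$ follow from coherence and Lemma~\ref{lem:invert}.
\end{proof}

\subsection{Limits of a single score}

\begin{lemma}\label{lem:hard}
Fix $\alpha$, $\beta>0$ and a positive probability vector $(s_1,\dots,s_m)$. There is a law with $p^*(\alpha,j)\ge s_j$ for $j=1,\dots,m$ and with the following property. For every score valid at level $\alpha$ there are $y_i\ge0$ with $\sum_iy_i\le1$ and
\[
\Prbb(U\le j)\le\sum_{i\le j}s_iy_i+\beta,\qquad j=1,\dots,m .
\]
\end{lemma}

\begin{proof}
For small $\gamma>0$, let $\Prbb(X=0)=\gamma$ and $\Prbb(X=i)=(1-\gamma)s_i$. Set $Z=0$ on $\{X=0\}$. Given $X=i\ge1$, let $Z=m+1$ with probability $\alpha+\alpha\gamma/((1-\gamma)s_i)$, and let $Z=i$ otherwise.

Consider the contribution of each input, if fully accepted, to $\E[h\ell_{\alpha,j}]$. Input $0$ contributes $-\alpha\gamma$. Each input $1\le i\le j$ contributes $\alpha\gamma$. Each input $i>j$ contributes $(1-\alpha)\Prbb(X=i)$. Accepting $\{0,j\}$ is therefore valid, so $p^*(\alpha,j)\ge\gamma+(1-\gamma)s_j\ge s_j$.

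Given a valid score, put $y_i=\Prbb(U\le m\mid X=i)$. Validity at $m$ gives $\sum_{i\ge1}y_i\le1$. Validity at $j$ gives $(1-\alpha)\Prbb(U\le j,X>j)\le\alpha\gamma$. Since $\{U\le j\}\subseteq\{U\le m\}$,
\[
\Prbb(U\le j)\le\gamma+\sum_{1\le i\le j}s_iy_i+\frac{\alpha\gamma}{1-\alpha}.
\]
It suffices to take $\gamma\le(1-\alpha)\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Part (a).}
Choose integers $1\le k<K$ with $k/K\ge p$ and $(k/K)^2\le p^2+\beta/3$. Put $\gamma=\beta/3$, $c=1/(4(K+1))$ and $\kappa=c\gamma$. Let $\Prbb(X=0)=\gamma$ and $\Prbb(X=x)=(1-\gamma)/K$ for $x=1,\dots,K$.

The loss takes values in $\{0,\dots,K+1\}$. On this set define
\[
\ell_0(z)=\frac{2z}{K+1}-1,\qquad\ell_J(z)=\ell_0(z)+\frac{\1\{z\in J\}}{K+1}\quad\text{for }J\subset\{1,\dots,K\},\ |J|=K-k .
\]
Extended to $\mathbb R$ as step functions, these are criteria, and $\ell_0\le\ell_J$.

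Given $X=x\ge1$, let $Z=x$ with probability $1/4$. Divide the remaining probability between $0$ and $K+1$ so that $e_{\ell_0}(x)=\kappa$. This is possible because every value in $[-1/2,1/2]$ can be reached. Given $X=0$, divide all the probability between $0$ and $K+1$ so that $e_{\ell_0}(0)=-c(1-\gamma)k/K$. Then $e_{\ell_J}=e_{\ell_0}+c\1_J$.

Accepting exactly the inputs outside $J$ gives total excess zero under both $\ell_J$ and $\ell_0$. Thus every criterion has $p^*\ge k/K\ge p$.

Now take any coherent family of valid rules $h_0,(h_J)$. Only input $0$ has negative excess, and it contributes at least $-\kappa(1-\gamma)k/K$. Validity therefore gives
\[
\sum_{x=1}^Kh_0(x)\le k,\qquad c\sum_{x\in J}h_J(x)\le\kappa k .
\]
Let $J$ consist of the $K-k$ inputs in $\{1,\dots,K\}$ with the largest $h_0$. The sum of $h_0$ over the other $k$ inputs is at most $k^2/K$, and coherence gives $h_J\le h_0$. Hence
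\[
\E h_J\le\gamma+(k/K)^2+\kappa/c\le p^2+\beta .
\]

\smallskip\noindent\textbf{Part (b).}
Apply Lemma~\ref{lem:hard} to $(s,1-s)$, with $s\beta$ in place of $\beta$, and let $\tau_1=1$, $\tau_2=2$. Then $\Prbb(U\le1)\le sy_1+s\beta$, and
\[
\Prbb(U>2)\ge1-sy_1-(1-s)(1-y_1)-s\beta=s+(1-2s)y_1-s\beta .
\]
Eliminating $y_1$ gives \eqref{eq:two}.

Suppose that an exponent $b<2$ could be guaranteed. Then $\Prbb(U\le1)\ge s^b$ and $\Prbb(U>2)\le1-(1-s)^b\le2s$. Letting $\beta\downarrow0$ in \eqref{eq:two} gives $(1-2s)s^{b-2}\le1$, which fails for small $s$.
\end{proof}

The next lemma collects the facts that we need about the oracle.

\begin{lemma}\label{lem:oracle}
Fix $\alpha$, put $e_\tau=S(\tau\mid\cdot)-\alpha$, and let $\Psi_\tau(q)=\inf\{\E[fe_\tau]:f\text{ is a rule},\ \E f=q\}$.
\begin{enumerate}[label=(\roman*)]
\item The infimum is attained, and $\Psi_\tau$ is convex and $1$-Lipschitz on $[0,1]$.
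\item $p^*(\alpha,\tau)\ge q$ if and only if $\Psi_\tau(q)\le0$.
\item For $q\in(0,1]$, the set $\{\tau:p^*(\alpha,\tau)\ge q\}$ has the form $[t,\infty)$ with $t\in\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Neyman--Pearson lemma, the infimum is attained by accepting the smallest values of $e_\tau$, with randomization at the boundary. Mixing rules gives convexity. Adding or removing acceptance mass $u$ changes $\E[fe_\tau]$ by at most $u$.

(ii) If $\Psi_\tau(q)\le0$, the minimizer is valid. If $p^*\ge q$, scaling down valid rules shows that $\Psi_\tau\le0$ on $[0,q)$, and continuity gives $\Psi_\tau(q)\le0$.

(iii) The set is upward closed and contains every $\tau$ with $\Prbb(Z>\tau)\le\alpha$. It is bounded below, because a valid rule has $(1-\alpha)\E f\le\Prbb(Z\le\tau)$. It contains its infimum by (ii), since $|\Psi_\sigma(q)-\Psi_\tau(q)|\le\Prbb(\tau<Z\le\sigma)\to0$ as $\sigma\downarrow\tau$.
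\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\textbf{Part (a).}
If $Z=X\in\{0,1\}$ and $\Prbb(Z=0)=(1-\alpha)(1-r)$, then $p^*(\alpha,0)=1-r$. Every valid score flags at least $r$ at this tolerance, so $\psi(r)\ge r$.

Next, put $s_j=r2^{j-m-1}$ for $j\le m$, and $s_{m+1}=1-\sum_{j\le m}s_j>1-r$. Apply Lemma~\ref{lem:hard} to this vector, let $\beta\downarrow0$, and pass to a convergent subsequence of the vectors $y$. As $\varphi$ and $\psi$ are nondecreasing, we obtain $y_i\ge0$ with $\sum_{i\le m+1}y_i\le1$ and
\[
\varphi(s_j)\le\sum_{i\le j}s_iy_i\quad(j\le m),\qquad1-\psi(r)\le\sum_{i\le m+1}s_iy_i .
\]
Let $\bar y=\sum_{i\le m}y_i$. Since $s_i\le1/2$ for $i\le m$, the last sum is at most $\bar y/2+1-\bar y$. Thus $\bar y\le2\psi(r)$, and
\[
\int_{s_1/2}^{r/2}\frac{\varphi(s)}{s^2}\,ds\le\sum_{j\le m}\frac{\varphi(s_j)}{s_j}\le\sum_{i\le m}y_i\sum_{j\ge i}2^{i-j}\le2\bar y\le4\psi(r).
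\]
Let $m\to\infty$.

\smallskip\noindent\textbf{Part (b), Step 1: One family for each scale.}
Let $h_\tau$ be the capped rules at level $\alpha$, and fix $s\in(0,1/2]$. By Lemma~\ref{lem:oracle}, there are smallest tolerances $t\le t'$ with $p^*(\alpha,t)\ge s$ and $p^*(\alpha,t')\ge1-s/4$. There is also a rule $f$ that is valid at $t$ and has $\E f=s$.

On $\{e_t\le0\}$ we have $e_{t'}\le0$, so $h_{t'}=1$. Multiplying $f$ by $h_{t'}$ thus removes only inputs with positive excess at $t$. Hence $fh_{t'}$ is valid at $t$, and at every larger tolerance. By Theorem~\ref{thm:square},
\[
\E[fh_{t'}]\ge s-\E[1-h_{t'}]\ge s/2 .
\]
Define $h^{(s)}_\tau$ to be $0$ for $\tau<t$, to be $fh_{t'}$ for $t\le\tau<t'$, and to be $h_\tau$ for $\tau\ge t'$. These rules are valid and nondecreasing in $\tau$. They accept at least $s/2$ when $p^*\ge s$, and they equal $h_\tau$ when $1-p^*\le s/4$.

\smallskip\noindent\textbf{Part (b), Step 2: Mixing the scales.}
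For $k\ge1$, put $s_k=2^{-k}$ and
\[
\omega_k=\int_{s_k/2}^{s_k}\frac{\varphi(s)}{s^2}\,ds\ \ge\ \frac{\varphi(s_k/2)}{s_k}.
\]
Then $\sum_k\omega_k\le\psi(1/2)\le1$. The rules
\[
\bar h_\tau=\sum_k\omega_kh^{(s_k)}_\tau+\Bigl(1-\sum_k\omega_k\Bigr)h_\tau
\]
are valid and nondecreasing in $\tau$.

If $p^*>0$, the largest $s_k\le p^*$ is at least $p^*/2$, so $\E\bar h_\tau\ge\omega_ks_k/2\ge\varphi(p^*/4)/2$. If $p^*=0$ the bound is trivial, because finiteness of the integral forces $\varphi(0)=0$.

Put $r=1-p^*$. Only components with $s_k<4r$ can differ from $h_\tau$, and their total weight is at most $\psi(4r)$. So $1-\E\bar h_\tau\le2r+\psi(4r)\le2\psi(4r)$ when $r\le1/4$. For larger $r$ the claimed bound is trivial. Lemma~\ref{lem:invert} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
Put $\gamma=(1-\alpha)\beta^2/2$ and $\kappa=\alpha\gamma$. Choose continuous laws $F_0,F_1,F_2$ on $[0,3]$ whose exceedance probabilities at the tolerances $(1,2)$ are, respectively,
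\[
(0,0),\qquad(\alpha+\kappa,\alpha+\kappa),\qquad(1,\alpha).
\]
The functions $G_i(\lambda)=\Prbb(T(F_i,\xi)\le\lambda)$ are nondecreasing and do not depend on the population.

\smallskip\noindent\textbf{Case 1: $G_2(\lambda)\le\beta$ whenever $G_1(\lambda)=0$.}
Give the types $F_1,F_2$ probabilities $\beta,1-\beta$, and take $\tau=2$. Accepting type $2$ is valid, so $p^*\ge1-\beta$. No type has negative excess, so a valid threshold has $G_1(\lambda)=0$. It therefore accepts at most $\beta$.

\smallskip\noindent\textbf{Case 2: Some $\lambda_0$ has $G_1(\lambda_0)=0$ and $G_2(\lambda_0)>\beta$.}
Give $F_0,F_1,F_2$ probabilities $\gamma$, $1-\gamma-\beta/2$, $\beta/2$, and take $\tau=1$. Accepting types $0$ and $1$ is valid because $\kappa=\alpha\gamma$, so $p^*\ge1-\beta/2$. A valid threshold satisfies $(\beta/2)(1-\alpha)G_2(\lambda)\le\alpha\gamma$, and so $G_2(\lambda)\le\beta$. Hence $\lambda<\lambda_0$ and $G_1(\lambda)=0$. The acceptance rate is at most $\gamma+\beta/2\le\beta$.
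\end{proof}

\subsection{The distribution-free construction}

\begin{lemma}[Isotonic merging]\label{lem:iso}
Let $\mathcal T$ be a finite partially ordered set, and let $a=M_{\mu,\pi}(f)$ be as in \eqref{eq:merge}. Then $\nu$ is a probability vector that does not depend on $f$, and $a$ is nondecreasing with values in $[0,1]$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\sum_t\mu_ta_tl_t\le\sum_t\nu_tf_tl_t$ for every nonincreasing vector $l$;
\item $f_t=0$ whenever $a_t=0$, and $\sum_{t:a_t>0}\pi_tf_t/a_t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v^*=\Iso_\mu(v)$, let $C$ be a level set of $v^*$, and let $u$ be nondecreasing. For small $c>0$, the vector $v^*+cu\1_C$ is nondecreasing. First-order optimality gives
\begin{equation}\label{eq:foc}
\sum_{t\in C}\mu_t(v_t-v^*_t)u_t\le0 .
\end{equation}
Taking $u=\pm1$ shows that the value of $v^*$ on $C$ is the $\mu$-average of $v$ over $C$.

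First take $v=\pi/\mu$. The averaging property gives $\theta>0$ and $\sum_t\mu_t\theta_t=1$. Divide \eqref{eq:foc} by the value of $\theta$ on $C$ and sum over the level sets. This yields
\begin{equation}\label{eq:dom}
\sum_t\nu_tu_t\le\sum_t\mu_tu_t\qquad\text{for every nondecreasing }u .
\end{equation}
With $u=\pm1$ we get $\sum_t\nu_t=1$.

Next take $v=\nu f/\mu$. The averaging property gives $a\ge0$, and $f=0$ on $\{a=0\}$. The indicator of the top level set $C$ of $a$ is nondecreasing. By \eqref{eq:dom},
\[
\mu(C)\max_ta_t=\sum_{t\in C}\nu_tf_t\le\nu(C)\le\mu(C),
\]
so $a\le1$. Summing \eqref{eq:foc} with $u=-l$ over the level sets of $a$ proves (i).

For (ii), use \eqref{eq:foc} with $u=\theta$ on each positive level set of $a$, divide by the level, and sum. Since $\nu_t\theta_t=\pi_t$,
\[
\sum_{t:a_t>0}\frac{\pi_tf_t}{a_t}\le\sum_{t:a_t>0}\mu_t\theta_t\le1 .\qedhere
\]
\end{proof}

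\begin{lemma}\label{lem:prod}
Let $G^i_t$, for $i\le N$ and $t\in\mathcal T$, be bounded variables adapted to a filtration $(\mathcal F_i)$. Let $K=|\mathcal T|$, and suppose that $\eta G^i_t\ge-1/2$ and $\eta\ge\sqrt{\log(4K/\delta)/N}$. Put
\[
W^i_t=\prod_{j<i}(1+\eta G^j_t),\qquad m^i_t=\E[G^i_t\mid\mathcal F_{i-1}],\qquad q^i_t=\E[(G^i_t)^2\mid\mathcal F_{i-1}].
\]
If $\sum_tW^i_tm^i_t\le0$ for every $i$, then with probability at least $1-\delta/2$,
\[
\frac1N\sum_im^i_t\le2\eta\Bigl(1+\frac1N\sum_iq^i_t\Bigr)\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
The sum $\sum_tW^i_t$ is a nonnegative supermartingale that starts at $K$. By Markov's inequality, $\max_tW^{N+1}_t\le4K/\delta$ with probability at least $1-\delta/4$.

For $u\ge-1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Hence
\[
\E\bigl[(1+\eta G^i_t)^{-1}\mid\mathcal F_{i-1}\bigr]\le\exp\bigl(-\eta m^i_t+2\eta^2q^i_t\bigr).
\]
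It follows that $R_t=(W^{N+1}_t)^{-1}\exp\sum_i(\eta m^i_t-2\eta^2q^i_t)$ has mean at most $1$. So $\max_tR_t\le4K/\delta$ with probability at least $1-\delta/4$.

On both events, multiplying the two bounds gives $\sum_i(\eta m^i_t-2\eta^2q^i_t)\le2\log(4K/\delta)\le2\eta^2N$. Divide by $\eta N$.
\end{proof}

The next theorem shows that Step~3 applies to arbitrary rules and criteria.

\begin{theorem}[Merging separately valid rules]\label{thm:merge}
Let $\mathcal T$ be a partially ordered set with $K$ elements, and let the criteria $\ell_t$ be pointwise nonincreasing in $t$. Let $\eta\ge\sqrt{\log(4K/\delta)/N}$. Suppose that fixed rules $f_t$ and numbers $\rho_t$ satisfy
\[
\E[f_t\ell_t]\le-10\eta,\qquad\E f_t\ge\rho_t\ge10\eta .
\]
Run Step~3 of Section~\ref{sec:finite} on $N$ i.i.d.\ observations. Then the rules $\bar a_t$ are nondecreasing in $t$. With probability at least $1-\delta$, every $\bar a_t$ is valid for $\ell_t$ and has acceptance rate at least $\rho_t(\rho_t-6\eta)$.
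\end{theorem}

\begin{proof}
Monotonicity follows from Lemma~\ref{lem:iso}. The hypotheses imply $10\eta\le1$. The quantities $\mu^i,\pi^i,\nu^i$ and the function $a^i$ depend only on the first $i-1$ observations. Write $\E_i$ for expectation conditional on those observations.

\smallskip\noindent\textbf{Step 1: Validity.}
Let $G^i_t=a^i_t(X_i)\ell_t(Z_i)+10\eta\in[-1,2]$. By Lemma~\ref{lem:iso}(i) with $l_t=\ell_t(Z_i)$,
\[
\sum_t\mu^i_t\E_iG^i_t\le\sum_t\nu^i_t\E[f_t\ell_t]+10\eta\le0 .
\]
So Lemma~\ref{lem:prod} applies to the weights $w$ in \eqref{eq:update}, with $q^i_t\le4$. With probability at least $1-\delta/2$, we get $N^{-1}\sum_i\E_iG^i_t\le10\eta$ for all $t$. The left side equals $10\eta$ plus the mean of $\bar a_t(X)\ell_t(Z)$ over a new observation. Thus $\bar a_t$ is valid.

\smallskip\noindent\textbf{Step 2: Acceptance rate.}
Let $b^i_t=\E_ia^i_t(X_i)$. For $a>0$ and $f\in[0,1]$, we have $2f/\rho-a/\rho^2\le f^2/a\le f/a$. Lemma~\ref{lem:iso}(ii) therefore gives
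\[
\sum_t\pi^i_t\Bigl(\frac{2f_t(x)}{\rho_t}-\frac{a^i_t(x)}{\rho_t^2}\Bigr)\le1\qquad\text{for every }x .
\]
Integrating and using $\E f_t\ge\rho_t$, we obtain $\sum_t\pi^i_t(1-b^i_t/\rho_t^2)\le0$. Since $\pi^i_t\propto\rho_tv^i_t$, this says
\[
\sum_tv^i_t\bigl(\rho_t-b^i_t/\rho_t\bigr)\le0 .
\]
So Lemma~\ref{lem:prod} applies to the weights $v$, with $G^i_t=\rho_t-a^i_t(X_i)/\rho_t$. Here $\eta G^i_t\ge-1/10$ and $q^i_t\le1+b^i_t/\rho_t^2$.

The acceptance rate of $\bar a_t$ is $b_t=N^{-1}\sum_ib^i_t$. With probability at least $1-\delta/2$,
\[
\rho_t-b_t/\rho_t\le2\eta\bigl(2+b_t/\rho_t^2\bigr)\qquad\text{for all }t .
\]
If $b_t\ge\rho_t^2$ there is nothing to prove. Otherwise the right side is at most $6\eta$, and $b_t\ge\rho_t(\rho_t-6\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition on $D_1$. If $t$ is active, then $P_N(X\in A_t)\ge16\eta$. Hence $\rho_t\ge13\eta$ and $\eta\le1/16$, so all weights in Step~3 are positive. The active pairs form an upward closed subset of the grid. By Lemma~\ref{lem:iso}, $\widehat h_{\alpha,\tau}$ is nondecreasing in both arguments, and $\widehat U_\alpha$ is nonincreasing in $\alpha$.

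\smallskip\noindent\textbf{Step 1: Uniform deviations.}
Consider the sets $A\times(\tau,\infty)$, with $A\in\mathcal H$ and $\tau\in[-\infty,\infty)$. Their shatter coefficient is $\mathcal S(N)\le m(N+1)^2$. Let $\Delta$ be the largest absolute difference between their empirical and true probabilities. The Vapnik--Chervonenkis inequality \citep[Theorem~3.1]{devroye2001} states that
\[
\E\Delta\le2\sqrt{\log(2\mathcal S(N))/N}\le2\eta .
\]
McDiarmid's inequality gives $\Prbb(\Delta>3\eta)\le e^{-2N\eta^2}\le\delta/2$. We work on the event $\{\Delta\le3\eta\}$. There, empirical and true masses differ by at most $3\eta$, and the empirical and true means of $\1_A\ell_{\alpha,\tau}$ differ by at most $6\eta$.

\smallskip\noindent\textbf{Step 2: Validity.}
Every active $t$ has $\E[f_t\ell_t]\le-10\eta$ and $\E f_t\ge\rho_t\ge10\eta$. Also $|\mathcal T|\le N^2$. So Theorem~\ref{thm:merge} applies conditionally on $D_2$, with $\delta/2$ in place of $\delta$. (If $\mathcal T$ is empty, all rules are zero and hence valid.) If $t$ is obtained by rounding $(\alpha,\tau)$ down, then $\ell_{\alpha,\tau}\le\ell_t$. Thus every $\widehat h_{\alpha,\tau}$ is valid, and Lemma~\ref{lem:invert} gives the first inequality.

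\smallskip\noindent\textbf{Step 3: Acceptance rate.}
Let $A$ be any set in the definition of $p_{\mathcal H}(\alpha,\tau)$. Then $\Prbb(X\in A)\ge\varepsilon$, and the empirical mean of $\1_A\ell_{\alpha,\tau}$ is at most $-17\eta$. This forces $\alpha\ge17\eta\ge1/N$, and it forces some loss in $D_2$ to be at most $\tau$. So the rounded pair $t$ exists.

Rounding $\tau$ leaves the empirical mean unchanged, and rounding $\alpha$ increases it by at most $1/N\le\eta$. Hence $t$ is active and $A$ is among the sets considered for $A_t$. It follows that $\rho_t\ge\Prbb(X\in A)-6\eta$, and
\[
\Prbb(\widehat U_\alpha\le\tau\mid D)\ge\rho_t(\rho_t-6\eta)\ge\bigl(\Prbb(X\in A)-12\eta\bigr)^2\ge\bigl(\Prbb(X\in A)-\varepsilon\bigr)^2 .
\]
Take the supremum over $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:engine}]
Condition on $D_1$, fix $(\alpha,\tau)$, and use the notation of Lemma~\ref{lem:oracle}. Put $u=(d+2\varepsilon)/B$. We may assume $u\le1$, since otherwise the bound is zero.

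Let $b=\Prbb(e_\tau(X)\le0)$. Then $\Psi_\tau(b)=-B$ and $\Psi_\tau(p^*)\le0$. By convexity, $q_0=(1-u)p^*+ub$ satisfies $\Psi_\tau(q_0)\le-uB$. Also $q_0\ge p^*-u$.

Let $V=\widetilde S(\tau\mid X)+\zeta/\sqrt N$. The sets $\{V\le j/N\}=\{s_j\le\tau\}$ belong to $\mathcal H$. Their probabilities increase from $0$ to $1$ in steps of at most $N^{-1/2}$. Choose one of them, $A$, with probability $q\in[q_0,q_0+N^{-1/2}]$, and let $f$ attain $\Psi_\tau(q)$.

Since $A$ is a sublevel set of $V$ and $\E f=\E\1_A$, we have $\E[(\1_A-f)V]\le0$. Therefore
\[
\E[(\1_A-f)e_\tau]\le\E\bigl|S(\tau\mid X)-V\bigr|\le d+N^{-1/2}.
\]
As $\Psi_\tau$ is $1$-Lipschitz and $2N^{-1/2}\le\varepsilon$,
\[
\E[\1_Ae_\tau]\le-uB+d+2N^{-1/2}\le-\varepsilon .
\]
Thus $p_{\mathcal H}(\alpha,\tau)\ge q\ge p^*-u$. Apply Theorem~\ref{thm:finite} and use $\varepsilon\le\varepsilon/B$.
\end{proof}

\end{document}
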